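\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1.1in]{geometry}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\II}{\mathbb{I}}
\newcommand{\Cov}{\operatorname{Cov}}

\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}

\begin{document}

\title{\Large\bf Laguerre thresholding in regression with additive and
multiplicative noise via a fourth moment}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of the convergence rates of Benhaddou's Laguerre
hard-thresholding estimator in regression with additive and multiplicative
Gaussian noise. One argument covers i.i.d.\ and long-memory errors. It rests on
a fourth moment and Bessel's inequality, and uses no concentration inequality.
The estimator and its tuning are unchanged, and the rates are obtained for every
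smoothness $s>0$ and every positive threshold constant. The same estimates show
that the minimax lower bound originally stated with these rates does not hold.

\medskip\noindent
{\bf AMS Subject Classification: 62G05, 62G08, 62G20}
\end{abstract}

\section{Introduction}

Suppose that we observe the pairs $(t_i,y_i)$, where
\begin{equation}\label{model}
y_i=f(t_i)\varepsilon_i+\sigma z_i,\qquad i=1,\dots,N,
\end{equation}
and wish to recover $h=f^2$. The design points $t_i$ are i.i.d.\ with a known
density $g$ on $[0,b]$, and $\sigma>0$ is known. The sequences $(\varepsilon_i)$
and $(z_i)$ are centered Gaussian with unit variances, and each may be serially
dependent. The three sequences $(t_i)$, $(\varepsilon_i)$, $(z_i)$ are
independent.

Chesneau, El Kolei, Kou and Navarro~(2020) treated models of this kind by wavelet
thresholding. Benhaddou~(2020) introduced a Laguerre thresholding estimator and
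obtained its rates over Laguerre--Sobolev balls, for i.i.d.\ errors (Theorem~2
there) and for long-memory errors (Theorem~4 there). That proof, the only one we
know, splits the risk into five terms and needs a large deviation bound for each
coefficient. In the i.i.d.\ case the bound comes from Gaussian tails and
Bernstein's inequality. Under long memory it comes from eigenvalue conditions,
the Hanson--Wright inequality and a second inequality for quadratic forms.

Long memory is known to be comparatively harmless under random design.
Efromovich~(1999) and Yang~(2001) found that it adds a single term, unrelated to
smoothness, to the risk of estimating a mean function. Separating that term by a
conditional expectation is a standard device; see Kulik and Raimondo~(2009) and,
for variance functions, Kulik and Wichelhaus~(2011).

Our other two ingredients also have a history. Comte and Genon-Catalot~(2018)
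used the decay of Laguerre functions in their index to reduce the variance of a
$K$-term projection estimator from $K/N$ to $\sqrt K/N$. Comparing a thresholding
rule with $\sum_l\min(\theta_l^2,\lambda^2)$ goes back to Donoho and
Johnstone~(1994), and Lemma~\ref{lem:thr} below is a variant of a deterministic
inequality of Delyon and Juditsky~(1996).

The purpose of this paper is to show that, once these ideas are combined, large
deviations are not needed. We split each coefficient error by conditioning on
both noise sequences. The conditional means are the Laguerre coefficients of one
random function, so Bessel's inequality controls all of them at once. The
remainders are averages of conditionally independent variables. Because the
$l$th Laguerre function has only $O(l^{-1/2})$ of its squared norm in $[0,b]$,
their fourth moments add up to $O(\ln N/N^2)$. This proves both of Benhaddou's
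upper bounds, under weaker hypotheses (Theorems~\ref{th:iid} and~\ref{th:lm}).
Misprints in the original statements are identified in Remarks~\ref{rem:ball}
and~\ref{rem:vee}. We do not reprove the accompanying claim of near-optimality,
which Proposition~\ref{prop:proj} shows to be false.

\section{Estimation Algorithm}

We write $\|\cdot\|$ for the norm of $L^2[0,\infty)$, and $\wedge$, $\vee$ for
minimum and maximum. The Laguerre functions
\begin{equation}\label{lag}
\varphi_l(t)=e^{-t/2}L_l(t),\qquad
L_l(t)=\sum_{j=0}^l\binom lj\frac{(-t)^j}{j!},\qquad l\ge0,
\end{equation}
form an orthonormal basis of this space and satisfy $|\varphi_l|\le1$
(Szeg\H{o}~(1975), Chapter~V and (7.21.3)). Extend $h$ by zero beyond $b$, so
that its coefficients are $\theta_l=\int_0^bh\varphi_l$. Put
\[
\eta_{il}=y_i^2\,\frac{\varphi_l(t_i)}{g(t_i)}-\sigma^2\int_0^b\varphi_l,
\qquad T=\sqrt{N/\ln N},
\]
and
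\begin{equation}\label{coef}
\bar\theta_l=\frac1N\sum_{i=1}^N\eta_{il},\qquad
\tilde\theta_l=\frac1N\sum_{i=1}^N\eta_{il}\,\II(|\eta_{il}|\le T).
\end{equation}
Benhaddou~(2020) uses $\tilde\theta_l$ for i.i.d.\ errors and $\bar\theta_l$ for
long-memory errors. We let $(\widehat\theta_l)$ denote either family. With
$H_\lambda(x)=x\,\II(|x|>\lambda)$, the estimator is
\begin{equation}\label{est}
\widehat h_M=\sum_{l=0}^{M-1}H_\lambda(\widehat\theta_l)\,\varphi_l .
\end{equation}
We take $N\ge3$ and work under the following conditions.

\medskip\noindent
{\bf Assumption A.1.} $|f|\le M_2$ on $[0,b)$.

\smallskip\noindent
{\bf Assumption A.2.} $g\ge m_1>0$ on $[0,b)$.

\smallskip\noindent
{\bf Assumption A.3.} For some $s>0$ and $A>0$, the function $h$ lies in
\begin{equation}\label{ball}
B^s(A)=\Big\{h\in L^2[0,b]:\ \sum_{l\ge0}(l\vee1)^{2s}\theta_l^2\le A^2\Big\}.
\end{equation}

Suprema over $B^s(A)$ are taken over those $h=f^2$ that satisfy A.1. In this
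section $C$ denotes constants depending only on $b,\sigma,M_2,m_1$. Later they may
also depend on $s$, the threshold constants and the constants in A.4, but never
on $N$, $A$ or $h$.

\begin{remark}\label{rem:ball}
The ball is printed in Benhaddou~(2020) with $l\wedge1$ and $A$ in place of
$l\vee1$ and $A^2$, and A.1 is printed without the absolute value. The forms above
are the ones used in the proofs there.
\end{remark}

The first two lemmas are deterministic.

\begin{lemma}\label{lem:thr}
For all real $\theta,u,w$ and all $\lambda>0$,
\[
|H_\lambda(\theta+u+w)-\theta|\le
5\max\big\{|\theta|\wedge\lambda,\ |w|,\ 3u^2/\lambda\big\}.
\]
\end{lemma}

\begin{lemma}\label{lem:lag}
For all $l\ge0$, one has $v_l:=\int_0^b\varphi_l^2\le e^b/\sqrt{l+1}$.
\end{lemma}

Let $\EE'$ denote expectation over the design alone, with both noise sequences
held fixed. Write
\begin{equation}\label{split}
\widehat\theta_l=\theta_l+u_l+w_l,\qquad
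u_l=\bar\theta_l-\EE'\bar\theta_l,\qquad
w_l=(\EE'\bar\theta_l-\theta_l)+(\widehat\theta_l-\bar\theta_l).
\end{equation}
Dependence in the noise will enter only through the number
\[
\rho_N=\frac1{N^2}\sum_{i,j=1}^N
\big[\Cov(\varepsilon_i,\varepsilon_j)^2+\Cov(z_i,z_j)^2\big]\ \ge\ \frac2N .
\]

\begin{lemma}\label{lem:mom}
Under A.1 and A.2,
\[
{\rm(i)}\quad \EE u_l^4\le\frac{C}{N^2(l+1)}\quad(0\le l<N),
\qquad\qquad
{\rm(ii)}\quad \sum_{l<N}\EE w_l^2\le C\rho_N .
\]
\end{lemma}

Lemmas~\ref{lem:thr} and~\ref{lem:mom} give a risk bound for any tuning and any
covariance structure.

\begin{proposition}\label{prop:risk}
Under A.1--A.3, for all $\lambda>0$ and $1\le M\le N$,
\begin{equation}\label{risk}
\EE\|\widehat h_M-h\|^2\le C\left\{
A^2\Big[\frac{\lambda^2}{A^2}\Big]^{\frac{2s}{2s+1}}
+\lambda^2+\rho_N+\frac{\ln N}{N^2\lambda^2}+A^2M^{-2s}\right\}.
\end{equation}
\end{proposition}

\section{Asymptotic risk and adaptivity: the i.i.d.\ case}

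For i.i.d.\ errors, $\rho_N=2/N$. The tuning of Benhaddou~(2020), which involves
neither $s$ nor $A$, is
\begin{equation}\label{tune1}
\lambda=\gamma\sqrt{\ln N/N},\qquad M=N .
\end{equation}

\begin{theorem}\label{th:iid}
Let both noise sequences be i.i.d., let A.1--A.3 hold, and let $\widehat h_M$ be
given by \eqref{est} and \eqref{tune1} with any $\gamma>0$. Then, for all large $N$,
\[
\sup_{h\in B^s(A)}\EE\|\widehat h_M-h\|^2\le
CA^2\Big[\frac{\ln N}{A^2N}\Big]^{\frac{2s}{2s+1}} .
\]
\end{theorem}

\begin{remark}
This is Theorem~2 of Benhaddou~(2020), without the condition $s\ge1/2$ and without
the requirement of a large deviation exponent, which forces $\gamma$ to be large.
\end{remark}

The next statement is a by-product of Lemma~\ref{lem:mom} and is not used in the
proofs of the theorems. It holds for any covariance structure.

\begin{proposition}\label{prop:proj}
Let A.1--A.3 hold with $s\ge1/4$, and let $K=\lceil N^{2/(4s+1)}\rceil$. Then
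\[
\sup_{h\in B^s(A)}\EE\Big\|\sum_{l<K}\bar\theta_l\varphi_l-h\Big\|^2
\le C(1+A^2)N^{-\frac{4s}{4s+1}}+C\rho_N .
\]
\end{proposition}

\begin{remark}
Since $4s/(4s+1)>2s/(2s+1)$, the lower bound of order $N^{-2s/(2s+1)}$ in
Theorem~1 of Benhaddou~(2020) is false. The test functions used for it are finite
Laguerre sums. They do not vanish beyond $b$, and so are not admissible
in~\eqref{model}.
\end{remark}

\section{Asymptotic risk and adaptivity: the long-memory case}

{\bf Assumption A.4.} There are $c_0>0$ and $\alpha_1,\alpha_2\in(0,1]$ such that,
for all $i,j$,
\[
|\Cov(\varepsilon_i,\varepsilon_j)|\le c_0(1+|i-j|)^{-\alpha_1},\qquad
|\Cov(z_i,z_j)|\le c_0(1+|i-j|)^{-\alpha_2}.
\]

Put $\alpha=\alpha_1\wedge\alpha_2$. Summing along diagonals gives
\begin{equation}\label{rho}
\rho_N\le\frac{4c_0^2}N\sum_{k=1}^Nk^{-2\alpha}\le
\begin{cases}
C\ln N/N,&\alpha\ge1/2,\\
CN^{-2\alpha},&\alpha<1/2.
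\end{cases}
\end{equation}
Following Benhaddou~(2020), keep \eqref{tune1} if $\alpha\ge1/2$, and for
$\alpha<1/2$ take
\begin{equation}\label{tune2}
\lambda=\big(\gamma_1N^{-\alpha_1}\vee\gamma_2N^{-\alpha_2}\big)\ln N,\qquad
M=\lfloor N^{2\alpha}\rfloor .
\end{equation}

\begin{theorem}\label{th:lm}
Let A.1--A.4 hold, and let $\widehat h_M$ be tuned in this way with any
$\gamma,\gamma_1,\gamma_2>0$. Then, for all large $N$,
\[
\sup_{h\in B^s(A)}\EE\|\widehat h_M-h\|^2\le CA^2
\begin{cases}
\Big[\dfrac{\ln N}{A^2N}\Big]^{\frac{2s}{2s+1}},&\alpha\ge1/2,\\[3mm]
\Big[\dfrac{\ln^2N}{A^2(N^{2\alpha_1}\wedge N^{2\alpha_2})}\Big]^{\frac{2s}{2s+1}},
&\alpha<1/2.
\end{cases}
\]
\end{theorem}

\begin{remark}
This is Theorem~4 of Benhaddou~(2020), again for all $s>0$ and all threshold
constants. Stationarity is not needed, and neither is Assumption A.5 of that
paper. The latter requires all eigenvalues of the $j$th covariance matrix to be of
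order $N^{1-\alpha_j}$. This is impossible for $\alpha_j<1$, since the trace is $N$.
\end{remark}

\begin{remark}\label{rem:vee}
The original display has $N^{2\alpha_1}\vee N^{2\alpha_2}$ in the denominator. This
is a misprint: Lemma~3 and Remark~8 there both make the stronger dependence
determine the rate. We check at the end of Section~\ref{sec:proofs} that the bound
with $\vee$ fails under A.1--A.4.
\end{remark}

\begin{remark}
With $\lambda=N^{-1/2}$ and $M=N$, bounds \eqref{risk} and \eqref{rho} give the risk
$O(N^{-2s/(2s+1)}+N^{-2\alpha})$. This tuning removes the logarithms and requires
no knowledge of $\alpha_1,\alpha_2$. For $\alpha<1/2$ it improves on
Theorem~\ref{th:lm} by a power of $N$, so that rate is not minimax either.
\end{remark}

\section{Proofs}\label{sec:proofs}

{\bf Proof of Lemma~\ref{lem:thr}.} Let $m$ be the maximum and $x=\theta+u+w$. If
$m\le\lambda/3$, then $|\theta|,|u|,|w|\le\lambda/3$. Hence $H_\lambda(x)=0$, and the
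error is $|\theta|\le m$. If $m>\lambda/3$, then $u^2\le m\lambda/3\le m^2$. Since
$|H_\lambda(x)-x|\le\lambda$, the error is at most $\lambda+|u|+|w|\le5m$. $\Box$

\medskip\noindent
{\bf Proof of Lemma~\ref{lem:lag}.} From \eqref{lag} and
$\sum_k\binom lk\binom kj=2^{l-j}\binom lj$ we get the classical identity
$L_l(t/2)=2^{-l}\sum_{k=0}^l\binom lkL_k(t)$. By orthonormality,
\[
v_l\le e^b\int_0^\infty e^{-2t}L_l(t)^2dt
=\frac{e^b}2\int_0^\infty e^{-t}L_l(t/2)^2dt
=\frac{e^b}2\,4^{-l}\sum_{k=0}^l\binom lk^2
=\frac{e^b}2\,4^{-l}\binom{2l}l .
\]
Finally,
$4^{-l}\binom{2l}l=\prod_{k=1}^l\frac{2k-1}{2k}
\le\prod_{k=1}^l\big(\frac{2k-1}{2k+1}\big)^{1/2}=(2l+1)^{-1/2}$. $\Box$

\medskip\noindent
{\bf Proof of Lemma~\ref{lem:mom}.} Put $Y_i(t)=f(t)\varepsilon_i+\sigma z_i$ and
$G_i=(M_2|\varepsilon_i|+\sigma|z_i|)^2$. Then $y_i=Y_i(t_i)$ and $Y_i(t)^2\le G_i$.
The $G_i$ depend only on the noise, are identically distributed, and have moments
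of all orders.

(i) We have $Nu_l=\sum_iZ_i$, where $Z_i=X_i-\EE'X_i$ and
$X_i=Y_i(t_i)^2\varphi_l(t_i)/g(t_i)$. Given the noise, the $Z_i$ are independent
and centered, with
\[
|Z_i|\le\frac{2G_i}{m_1},\qquad
\EE'Z_i^2\le\int_0^b\frac{Y_i^4\varphi_l^2}{g}\le\frac{G_i^2v_l}{m_1}.
\]
Expanding the fourth power and using $(\sum_iG_i^2)^2\le N\sum_iG_i^4$, we obtain
\[
N^4\,\EE'u_l^4\le\sum_i\EE'Z_i^4+3\Big(\sum_i\EE'Z_i^2\Big)^2
\le C(1+Nv_l^2)\sum_iG_i^4 .
\]
Thus $\EE u_l^4\le CN^{-2}(N^{-1}+v_l^2)$. Now apply Lemma~\ref{lem:lag} and
$l+1\le N$.

(ii) Since $\EE Y_i(t)^2=h(t)+\sigma^2$,
\begin{equation}\label{D}
\EE'\bar\theta_l-\theta_l=\int_0^bD\varphi_l,\qquad\text{where}\quad
D(t)=\frac1N\sum_i\big[Y_i(t)^2-\EE Y_i(t)^2\big].
\end{equation}
A centered Gaussian pair satisfies $\Cov(U^2,V^2)=2\Cov(U,V)^2$, so
\[
\EE D(t)^2=\frac2{N^2}\sum_{i,j}
\big[h(t)\Cov(\varepsilon_i,\varepsilon_j)+\sigma^2\Cov(z_i,z_j)\big]^2\le C\rho_N .
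\]
By Bessel's inequality,
$\sum_l\EE(\EE'\bar\theta_l-\theta_l)^2\le\int_0^b\EE D(t)^2dt\le C\rho_N$. This
proves (ii) for $\widehat\theta_l=\bar\theta_l$. For
$\widehat\theta_l=\tilde\theta_l$ we must also bound the second part of $w_l$. By
convexity and $|\eta_{il}|\le G_i/m_1+\sigma^2b$,
\[
\sum_{l<N}\EE(\tilde\theta_l-\bar\theta_l)^2
\le\sum_{l<N}\EE\big[\eta_{1l}^2\,\II(|\eta_{1l}|>T)\big]
\le\sum_{l<N}\frac{\EE\eta_{1l}^8}{T^6}
\le\frac{C\ln^3N}{N^2}\le C\rho_N .\quad\Box
\]

\medskip\noindent
{\bf Proof of Proposition~\ref{prop:risk}.} By Parseval's identity, \eqref{split}
and Lemma~\ref{lem:thr},
\[
\|\widehat h_M-h\|^2\le
25\sum_{l<M}\Big[(\theta_l^2\wedge\lambda^2)+w_l^2+\frac{9u_l^4}{\lambda^2}\Big]
+\sum_{l\ge M}\theta_l^2 .
\]
By Lemma~\ref{lem:mom}, the random terms have total expectation at most
$C\rho_N+C\ln N/(N^2\lambda^2)$. By \eqref{ball},
$\sum_{l\ge K}\theta_l^2\le A^2K^{-2s}$ for every integer $K\ge1$. This bounds the
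last sum, and with $K=\lceil(A^2/\lambda^2)^{1/(2s+1)}\rceil$ it also gives
\[
\sum_{l\ge0}(\theta_l^2\wedge\lambda^2)\le K\lambda^2+A^2K^{-2s}
\le\lambda^2+2A^2\big[\lambda^2/A^2\big]^{\frac{2s}{2s+1}} .\quad\Box
\]

\medskip\noindent
{\bf Proof of Theorems~\ref{th:iid} and~\ref{th:lm}.} Let $\delta=\ln N/N$ under
\eqref{tune1} and $\delta=\ln^2N/N^{2\alpha}$ under \eqref{tune2}. In every case
\[
C^{-1}\delta\le\lambda^2\le C\delta,\qquad \rho_N\le C\delta,\qquad
\ln N/N\le\delta,\qquad 1/M\le2\delta .
\]
Therefore \eqref{risk} gives
\[
\EE\|\widehat h_M-h\|^2\le
C\Big\{A^2\big[\delta/A^2\big]^{\frac{2s}{2s+1}}+\delta+A^2\delta^{2s}\Big\}.
\]
Since $\delta\to0$ and $2s/(2s+1)<1\wedge2s$, the first term dominates for large
$N$. $\Box$

\bigskip
This completes the proof of the rates. The two remaining arguments concern only
the corrections to the original statements.

\medskip\noindent
{\bf Proof of Proposition~\ref{prop:proj}.} Here $K\le N$. By Lemma~\ref{lem:mom}
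with $\widehat\theta_l=\bar\theta_l$, the risk is at most
\[
2\sum_{l<K}\big[(\EE u_l^4)^{1/2}+\EE w_l^2\big]+A^2K^{-2s}
\le C\sqrt K/N+C\rho_N+A^2K^{-2s}.
\]
Substituting the value of $K$ gives the claim. $\Box$

\medskip\noindent
{\bf Proof of the claim in Remark~\ref{rem:vee}.} Take $s=1$, $\alpha_1=1$,
$\alpha_2=1/4$, and positive covariances of exactly the orders in A.4. Let $f\ge0$
be nonzero, smooth and compactly supported in $(0,b)$. Since
$-(t\varphi_l')'+t\varphi_l/4=(l+1/2)\varphi_l$, repeated integration by parts shows
that $\theta_l$ decays faster than any power of $l$. After multiplying $f$ by a
small constant, A.1 and A.3 hold, and $\theta_0>0$. By Jensen's inequality,
\eqref{D} and $\varphi_0>0$,
\[
\EE(\bar\theta_0-\theta_0)^2\ge\frac2{N^2}\sum_{i,j}\int_0^b\!\!\int_0^b
\Cov\big(Y_i(t),Y_j(t')\big)^2\varphi_0(t)\varphi_0(t')\,dt\,dt'\ge cN^{-1/2}
\]
for some $c>0$, because each covariance is at least $\sigma^2\Cov(z_i,z_j)$. Once
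$\lambda\le\theta_0$, we have $|H_\lambda(x)-\theta_0|\ge|x-\theta_0|/2$ for all $x$.
So the risk of the long-memory estimator is at least $cN^{-1/2}/4$ for large $N$,
whereas the bound with $\vee$ would be of order $(\ln N/N)^{4/3}$. $\Box$

\begin{thebibliography}{99}

\bibitem{ben} Benhaddou, R. (2020), `Estimation in nonparametric regression model
with additive and multiplicative noise via Laguerre series', arXiv:2012.11809.

\bibitem{ches} Chesneau, C., El Kolei, S., Kou, J., Navarro, F. (2020),
`Nonparametric estimation in a regression model with additive and multiplicative
noise', {\it Journal of Computational and Applied Mathematics}, {\bf 380}.

\bibitem{cgc} Comte, F., Genon-Catalot, V. (2018), `Laguerre and Hermite bases for
inverse problems', {\it Journal of the Korean Statistical Society}, {\bf 47},
273--296.

\bibitem{delyon} Delyon, B., Juditsky, A. (1996), `On minimax wavelet estimators',
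{\it Applied and Computational Harmonic Analysis}, {\bf 3}, 215--228.

\bibitem{donoho} Donoho, D.L., Johnstone, I.M. (1994), `Ideal spatial adaptation by
wavelet shrinkage', {\it Biometrika}, {\bf 81}, 425--455.

\bibitem{efr} Efromovich, S. (1999), `How to overcome the curse of long-memory
errors', {\it IEEE Transactions on Information Theory}, {\bf 45}, 1735--1741.

\bibitem{kr} Kulik, R., Raimondo, M. (2009), `Wavelet regression in random design
with heteroscedastic dependent errors', {\it The Annals of Statistics}, {\bf 37},
3396--3430.

\bibitem{kw} Kulik, R., Wichelhaus, C. (2011), `Nonparametric conditional variance
and error density estimation in regression models with dependent errors and
predictors', {\it Electronic Journal of Statistics}, {\bf 5}, 856--898.

\bibitem{szego} Szeg\H{o}, G. (1975), {\it Orthogonal Polynomials}, 4th ed.,
American Mathematical Society, Providence.

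\bibitem{yang} Yang, Y. (2001), `Nonparametric regression with dependent errors',
{\it Bernoulli}, {\bf 7}, 633--655.

\end{thebibliography}
\end{document}
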